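# Chance Constraints Defined by Minkowski Functionals: The Sharp Order of Risk Inflation under Symmetric Log-Concave Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The constraint $\mathbb P\{|\zeta^\top x|\le1\}\ge1-\epsilon$ is convex when $\zeta$ has a symmetric log-concave density. We study what remains of this fact when $|\zeta^\top x|$ is replaced by any Minkowski functional $c(x,\bullet)$ that is convex in $x$. This covers joint linear and conic constraints with fixed right-hand sides. Let $k$ be the dimension of $\zeta$, or the number of rows of $A(x)$ if that is smaller and $c(x,\zeta)=\|A(x)\zeta\|_{\mathcal C}$ with $A$ affine. Put $\Delta=1/(\epsilon^{-1/k}-1)$.

(i) For every zero-mean log-concave density, each local minimizer at an inflated risk level costs no more than the global optimum at level $\epsilon$. The inflation factor is $1+O(\epsilon^{1/k})$ whenever $k=o(\log(1/\epsilon))$.

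(ii) For symmetric log-concave densities and $\epsilon\le1/100$, under standard boundedness assumptions, a sampling scheme of polynomial oracle complexity finds a point of risk at most $\epsilon(1+15\Delta)$. Its cost exceeds the optimum at level $\epsilon$ by at most a prescribed tolerance.

(iii) For programs with many such constraints and uncertainty of dimension $2\le k\le1/\epsilon$, achieving (ii) with $1/50$ in place of $15$ is NP-hard.

## I. INTRODUCTION

We consider the chance-constrained problem

$$f^*(\epsilon)\triangleq\inf_{x\in\mathcal X}\big\{f(x)\ \big|\ \mathbb P\{c_j(x,\zeta)\le1\}\ge1-\epsilon,\ j=1,\dots,J\big\},\tag{CCOPT}$$

where $f$ and $\mathcal X$ are convex and each $c_j(x,\bullet)$ is positively homogeneous. Zhang, Shanbhag, Lagoa and Bardakci [1] asked for non-asymptotic guarantees on the global solution of such problems. Three lines of work bear on this question.

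(i) *Exact convexity.* For the single row $c=|\zeta^\top x|$ and a symmetric log-concave density, the feasible set is convex [2], [3], [4]. This is the case treated in [1], which derives a monotone inclusion and, for uniform densities, a convergence rate for its residual. Convexity extends to certain rank-one deformations of symmetric convex sets [5, Thm. 3.5] and to two-sided Gaussian constraints [6].

(ii) *Small-risk analysis.* Joint and nonlinear constraints become convex at small risk for particular families of distributions, below a threshold that depends on the distribution [7], [8]. Homogeneity also yields asymptotic inner and outer approximations of the feasible set, under tail assumptions that exclude bounded supports [9].

(iii) *Safe approximations.* The Bonferroni and conditional value-at-risk (CVaR) approximations [10] can be conservative. The first can lose a factor $m$ in risk with $m$ rows. The second can lose an unbounded factor even in dimension two (Remark 3).

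**Gap.** For general homogeneous constraints, we know of no global guarantee whose relative loss in risk vanishes uniformly over log-concave densities. Nor do we know of a lower bound on the loss that an efficient method must accept.

We show that both questions are governed by

$$\Delta_k(\epsilon)\triangleq\frac{\epsilon^{1/k}}{1-\epsilon^{1/k}},$$

where $k$ is the dimension in Assumption 2 below. This quantity is close to $\epsilon^{1/k}$ when $k\ll\ln(1/\epsilon)$, and close to $k/\ln(1/\epsilon)$ when $k\gg\ln(1/\epsilon)$. Under Assumptions 1 and 2, our contributions are the following.

**(I)** We prove an approximate gradient inequality for the violation probability, without any symmetry (Theorem 1). It implies that the feasible set at an inflated risk level is star-shaped about every point feasible at level $\epsilon$. For symmetric densities we also give an explicit, exactly convex safe approximation (Theorem 2).

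**(II)** We give a stochastic subgradient scheme that reaches cost $f^*(\epsilon)+\omega$ with a sample complexity of order $\omega^{-2}$ in the tolerance, up to logarithms (Theorem 3). For symmetric densities and $\epsilon\le1/100$, its output has risk at most $\epsilon(1+15\Delta_k(\epsilon))$.

**(III)** For $\epsilon\le1/100$, symmetric uncertainty of dimension $2\le k\le1/\epsilon$, and $J$ part of the input, risk $\epsilon(1+\Delta_k(\epsilon)/50)$ is NP-hard to achieve (Theorem 4). For joint constraints with $m\ge2$ linear rows, the same holds for $\epsilon(1+\epsilon^{1/(m-1)}/13)$. Thus the worst-case inflation factor for $m$ rows tends to one exactly when $m=o(\log(1/\epsilon))$.

Section II states the model and the classical tools. Section III proves the structural results, Section IV analyzes the scheme, and Section V gives the lower bounds.

## II. PRELIMINARIES

### A. The model

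**Definition 1 (Minkowski functional).** For a closed convex set $\mathcal C$ with the origin in its interior, let $\|z\|_{\mathcal C}\triangleq\inf\{t>0\mid z\in t\mathcal C\}$.

These are exactly the finite, nonnegative, convex functions that are positively homogeneous of degree one. The set $\mathcal C$ need not be bounded or symmetric.

**Assumption 1.** The vector $\zeta\in\mathbb R^d$ has a log-concave density $\varphi$, and $\mathbb E\zeta=0$. We call $\zeta$ *symmetric* if $\varphi$ is even.

**Assumption 2.** For each constraint function $c=c_j$, the map $c(x,\bullet)$ is a Minkowski functional for every $x\in\mathcal X$, and $c(\bullet,\zeta)$ is convex for every $\zeta$. Moreover, either

- (a) $k=d$; or
- (b) $k<d$ and $c(x,\zeta)=\|A(x)\zeta\|_{\mathcal C}$, where $\mathcal C\subseteq\mathbb R^k$ and $A(x)\in\mathbb R^{k\times d}$ is affine in $x$.

For example, the joint constraint $a_i(x)^\top\zeta\le1$, $i=1,\dots,m$, with affine $a_i$ has $k=\min\{m,d\}$. Taking $\mathcal C$ to be a ball or a spectrahedron gives second-order cone or semidefinite constraints.

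The *risk* of $x$ for a constraint $c$ is $p(x)\triangleq\mathbb P\{c(x,\zeta)>1\}$. We write $\mathcal X_\epsilon$ for the feasible set of (CCOPT), $|\cdot|$ for the volume of a set, and $x_t\triangleq(1-t)x+ty$ for $t\in[0,1]$.

**Remark 1.** Homogeneity cannot be dropped. Let $\zeta$ be uniform on $[-1,1]^2$, let $x\in[0,1]$, and impose jointly
$$(1-x)(\zeta_1+2\epsilon)+x\le1,\qquad x(\zeta_2+2\epsilon)+1-x\le1.$$
The risk is $\epsilon$ at both endpoints and $2\epsilon-\epsilon^2$ between them.

### B. Background

**Lemma 1 (Classical facts).**

(a) [11] Marginals of log-concave functions are log-concave. A law with a log-concave density satisfies $\mathbb P(\theta U+(1-\theta)V)\ge\mathbb P(U)^\theta\,\mathbb P(V)^{1-\theta}$ for Borel sets $U,V$ and $\theta\in(0,1)$.

(b) [12], [13] Let $g$ be a zero-mean log-concave density on $\mathbb R^n$. Every half-space containing the origin has mass at least $1/e$, and $\sup g\le e^ng(0)$.

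(c) [14], [5, Thm. 3.1] If $g:\mathbb R^n\to[0,\infty)$ is log-concave and $k>0$, then $z\mapsto\big(\int_0^\infty g(rz)r^{k-1}dr\big)^{-1/k}$ is convex, with values in $[0,\infty]$.

If $Z$ is uniform on a convex body $K\subset\mathbb R^n$ with the origin in its interior, then $R=\|Z\|_K$ has density $nr^{n-1}$ on $[0,1]$ and is independent of $Z/R$. We need two identities for such radial variables.

**Lemma 2.** Let $R$ have density $nr^{n-1}$ on $[0,1]$, let $u\ge0$ be independent of $R$, and put $S(s)=\mathbb P\{Ru>s\}$. Then

$$n\,\mathbb E(u-1)_+=S(1)+(n+1)\int_1^\infty S(s)\,ds,\tag{1}$$

$$n\,\mathbb E\big[(u-1)u^{-n-1}\mathbf 1_{\{u>1\}}\big]=S(1)-(n+1)\int_1^\infty s^{-n-2}S(s)\,ds.\tag{2}$$

*Proof.* By conditioning, we may take $u$ constant. If $u\le1$, all terms vanish. Otherwise $S(s)=(1-(s/u)^n)_+$, and both identities follow by integrating over $[1,u]$. □

## III. APPROXIMATE CONVEXITY

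### A. A gradient inequality for the risk

Set $(\tau,\nu)=(1,1)$ if $\zeta$ is symmetric, and $(\tau,\nu)=(1/e,2)$ otherwise. For $0\le p<\tau/2$, define the increasing function

$$\Gamma(p)\triangleq\Big(\frac{1+a}{1-a}\Big)^{\nu},\qquad a=a(p)\triangleq\Big(\frac p{\tau-p}\Big)^{1/k}.\tag{3}$$

We first represent the probabilities along a segment of decisions as volumes in dimension $k$. The construction uses the bodies introduced by Ball [14].

**Lemma 3.** Suppose Assumptions 1 and 2 hold, and let $x,y\in\mathcal X$. There are convex bodies $K_t\subseteq K\subset\mathbb R^k$, $t\in[0,1]$, with the origin in their interiors, such that:

- (a) $|K|=1$ and $|K_t|=1-p(x_t)$;
- (b) $|K\cap H|\ge1/e$ for every half-space $H$ with $0\in\partial H$, and $K=-K$ if $\zeta$ is symmetric;
- (c) $t\mapsto\|z\|_{K_t}$ is convex for every $z$.

*Proof.* Under Assumption 2(a), let $E=\mathbb R^d$. Under Assumption 2(b), let $E$ be a $k$-dimensional subspace containing the rows of $A'=A(y)-A(x)$. Identify $E$ with $\mathbb R^k$. For $z\in E$, put

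$$g(z)=\int_{E^\perp}\varphi(z+v)\,dv,\qquad g_t(z)=\int_{E^\perp}\varphi(z+v)\mathbf 1_{\{c(x_t,z+v)\le1\}}\,dv.$$

When $E^\perp=\{0\}$, integration means evaluation at $v=0$. These functions are log-concave, integrable and positive near the origin. By Lemma 1(c), the formulas

$$\|z\|_K^{-k}=k\int_0^\infty g(rz)r^{k-1}dr,\qquad\|z\|_{K_t}^{-k}=k\int_0^\infty g_t(rz)r^{k-1}dr$$

define convex bodies $K_t\subseteq K$ with the origin in their interiors. Polar coordinates give $|K|=\int g$, $|K_t|=\int g_t$ and $|K\cap H|=\int_Hg$. Together with Lemma 1(b), this proves (a) and (b).

For (c), fix $z\ne0$ and consider

$$\Omega=\{(r,\sigma,v)\mid r>0,\ 0\le\sigma\le r,\ v\in E^\perp,\ c(x_{\sigma/r},rz+v)\le1\}.$$

Under Assumption 2(a), the constraint function here is $r\,c(x_{\sigma/r},z)$, the perspective of a convex function. Under Assumption 2(b), it is $\|A(x)(rz+v)+\sigma A'z\|_{\mathcal C}$. In both cases $\Omega$ is convex, so

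$$\tilde g(r,\sigma)=\int_{E^\perp}\varphi(rz+v)\mathbf 1_\Omega(r,\sigma,v)\,dv$$

is log-concave on $\mathbb R^2$. Since $\tilde g(r,tr)=g_t(rz)$, Lemma 1(c) applied to $\tilde g$ at the points $(1,t)$ proves (c). □

The next lemma shows that a convex subset which nearly fills $K$ covers it after a small dilation. Its proof combines Borell's dilation argument [15] (see [16] for the dimensional form) with a variant of the convolution argument of Milman and Pajor [17].

**Lemma 4.** Let $K$ be as in Lemma 3. Let $L\subseteq K$ be a convex body with the origin in its interior and $|K\setminus L|=p\in(0,\tau/2)$. With $\Gamma=\Gamma(p)$,

$$|K\setminus sL|\le p\Big(\frac{\Gamma-s}{\Gamma-1}\Big)_+^k\qquad\text{for all }s\ge1.\tag{4}$$

*Proof.* We may assume that $s>1$ and that $K\setminus sL$ is nonempty. For $\kappa>0$, put $b=|K\cap(-\kappa L)|$ and $\theta=(1+\kappa)/(s+\kappa)$. If $z\in K\setminus sL$ and $z'\in K\cap(-\kappa L)$, then

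$$\|\theta z+(1-\theta)z'\|_L\ge\theta\|z\|_L-(1-\theta)\|-z'\|_L>\theta s-(1-\theta)\kappa=1.$$

Hence $\theta z+(1-\theta)z'\in K\setminus L$. The Brunn–Minkowski inequality gives $p^{1/k}\ge\theta|K\setminus sL|^{1/k}+(1-\theta)b^{1/k}$, that is,

$$|K\setminus sL|^{1/k}\le p^{1/k}\Big(1-(s-1)\frac{(b/p)^{1/k}-1}{1+\kappa}\Big).$$

It therefore suffices to find $\kappa$ such that

$$\frac{(b/p)^{1/k}-1}{1+\kappa}\ge\frac1{\Gamma-1}.\tag{5}$$

In the symmetric case take $\kappa=1$. Then $b=1-p$, and both sides of (5) equal $(1-a)/(2a)$.

In the general case, the convolution $\chi=\mathbf 1_K*\mathbf 1_{\kappa L}$ is continuous and log-concave, with $\chi(0)=b$. The open convex set $\{\chi>b\}$ misses the origin. So $\chi\le b$ on some half-space $H$ with $0\in\partial H$. The set $W=(1+\kappa)(K\cap H)$ lies in $H$ and contains $(K\cap H)+\kappa(L\cap H)$. Consequently,

$$b\,(1+\kappa)^k|K\cap H|\ge\int_W\chi\ge|K\cap H|\,\kappa^k|L\cap H|.$$

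Since $|L\cap H|\ge1/e-p$, we obtain $(b/p)^{1/k}\ge\kappa/((1+\kappa)a)$. For $\kappa=(1+a)/(1-a)$, the left side of (5) is then at least $(1-a)^2/(4a)=1/(\Gamma-1)$. □

**Theorem 1.** Suppose Assumptions 1 and 2 hold. If $x,y\in\mathcal X$ have risks below $\tau/2$, then for all $t\in[0,1]$,

$$p(x_t)\le p(x)+t\Big(\Gamma(p(y))\,p(y)-\frac{p(x)}{\Gamma(p(x))}\Big).\tag{6}$$

*Proof.* Take the bodies of Lemma 3. Let $Z$ be uniform on $K$, and put $R=\|Z\|_K$ and $u_t=\|Z/R\|_{K_t}\ge1$. Then $u_t$ is independent of $R$, and

$$\mathbb P\{Ru_t>s\}=|K\setminus sK_t|,\qquad p(x_t)=\mathbb E[1-u_t^{-k}].$$

The function $1-u^{-k}$ is increasing and concave, and $u_t\le u_0+t(u_1-u_0)$ by Lemma 3(c). Therefore

$$\begin{aligned}p(x_t)-p(x)&\le tk\,\mathbb E\big[u_0^{-k-1}(u_1-u_0)\big]\\&\le t\Big(k\,\mathbb E[u_1-1]-k\,\mathbb E\big[(u_0-1)u_0^{-k-1}\big]\Big).\end{aligned}\tag{7}$$

For any $\Gamma>1$,

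$$(k+1)\int_1^\Gamma\Big(\frac{\Gamma-s}{\Gamma-1}\Big)^kds=\Gamma-1,\qquad(k+1)\int_1^\Gamma\Big(\frac{\Gamma-s}{\Gamma-1}\Big)^k\frac{ds}{s^{k+2}}=1-\frac1\Gamma.$$

The second integral is evaluated by substituting $w=(\Gamma/s-1)/(\Gamma-1)$. Inserting (4) into (1) and (2) now gives

$$k\,\mathbb E[u_1-1]\le\Gamma(p(y))\,p(y),\qquad k\,\mathbb E\big[(u_0-1)u_0^{-k-1}\big]\ge\frac{p(x)}{\Gamma(p(x))}.$$

If one of the risks is zero, the corresponding body equals $K$ and its bound is trivial. Substituting into (7) proves (6). □

**Corollary 1 (Local minimizers).** Suppose Assumptions 1 and 2 hold, $0<\epsilon\le\bar\epsilon<\tau/2$, and

$$\epsilon\,\Gamma(\epsilon)\le\bar\epsilon/\Gamma(\bar\epsilon).\tag{8}$$

Then $\mathcal X_{\bar\epsilon}$ is star-shaped about every point of $\mathcal X_\epsilon$, and it contains the convex hull of $\mathcal X_\epsilon$. Every local minimizer $x$ of $f$ on $\mathcal X_{\bar\epsilon}$ satisfies $f(x)\le f^*(\epsilon)$.

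*Proof.* Let $x\in\mathcal X_{\bar\epsilon}$ and $y\in\mathcal X_\epsilon$. For each constraint, (6) and (8) give

$$p(x_t)\le\big(1-t/\Gamma(\bar\epsilon)\big)p(x)+t\epsilon\Gamma(\epsilon)\le\bar\epsilon.$$

This proves star-shapedness. The claim about the hull follows by induction on the number of points in a convex combination. Finally, if $f(y)<f(x)$, then $f(x_t)<f(x)$ for all $t>0$, so $x$ is not a local minimizer. □

As $\epsilon^{1/k}\to0$, condition (8) holds with $\bar\epsilon=\epsilon\,\Gamma(2\epsilon)^2=\epsilon(1+O(\epsilon^{1/k}))$, with an absolute implied constant. For instance, take $k=2$ and $\zeta$ symmetric. A local minimizer at risk $10^{-4}$ is then at least as good as the global optimum at risk $0.96\cdot10^{-4}$.

**Remark 2.** For $c=\|A(x)\zeta\|_{\mathcal C}$, the proof uses only that $A(y)-A(x)$ has rank at most $k$. So Theorem 1 and Corollary 1 allow arbitrarily many rows if the decision acts through $k$ inputs, as in $A(X)=A_0+A_1X$ with $X\in\mathbb R^{k\times d}$.

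### B. A convex safe approximation

For symmetric $\zeta$ and large $k$, condition (8) loses a factor that is roughly quadratic in $k/\ln(1/\epsilon)$. Adding a multiple of the expected excess to the risk makes the loss linear. For $0<p<1/2$, put

$$\Lambda(p)\triangleq1+\frac{4k+2}{\ln((1-p)/p)}.$$

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $\zeta$ is symmetric. Then

$$\Psi(x)\triangleq p(x)+(2k+1)\,\mathbb E\big(c(x,\zeta)-1\big)_+$$

is convex on $\mathcal X$. If $p(x)\le\epsilon<1/2$, then $p(x)\le\Psi(x)\le\epsilon\Lambda(\epsilon)$.

*Proof.* Fix $x,y\in\mathcal X$. The functions $c(x_t,\bullet)$ depend only on the projection of $\zeta$ onto one subspace, of dimension $1\le n\le2k$. This projection has an even log-concave density. By the layer-cake formula, as in [1], its law is a mixture of uniform laws on symmetric convex bodies. It is therefore distributed as $R\Theta$, where $R$ has density $nr^{n-1}$ on $[0,1]$ and is independent of $\Theta$ (cf. [18]). By (1),

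$$\Psi(x_t)=n\,\mathbb E\big(c(x_t,\Theta)-1\big)_++(2k-n)\,\mathbb E\big(c(x_t,\zeta)-1\big)_+,$$

which is convex in $t$.

For the upper bound, let $U=\{\zeta\mid c(x,\zeta)\le1\}$ and $s>1$. As in Lemma 4,

$$\tfrac2{s+1}(sU)^c+\tfrac{s-1}{s+1}(-U)\subseteq U^c.$$

Since $\mathbb P(-U)\ge1-\epsilon$, Lemma 1(a) gives $\mathbb P\{c(x,\zeta)>s\}\le\epsilon\,(\epsilon/(1-\epsilon))^{(s-1)/2}$. Integrating over $s>1$ yields $\mathbb E(c-1)_+\le2\epsilon/\ln((1-\epsilon)/\epsilon)$. □

For a pair of levels $\epsilon<\bar\epsilon$, the two theorems leave the margins

$$\gamma_1\triangleq\tfrac14\big(\bar\epsilon/\Gamma(\bar\epsilon)-\epsilon\Gamma(\epsilon)\big),\qquad\gamma_2\triangleq\tfrac14\big(\bar\epsilon-\epsilon\Lambda(\epsilon)\big).$$

**Proposition 1.** Let $\zeta$ be symmetric and $\epsilon\le1/100$. Put $\Delta=\Delta_k(\epsilon)$ and $\bar\epsilon=\epsilon(1+15\Delta)$. If $\Delta\le1/5$, then $\gamma_1\ge\epsilon\Delta/4$. If $\Delta>1/5$, then $\gamma_2\ge\epsilon\Delta/4$.

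*Proof.* Write $\delta=\epsilon^{1/k}$. Suppose first that $\Delta\le1/5$, so that $\delta\le1/6$ and $\bar\epsilon\le4\epsilon$. We have $a(\epsilon)\le\delta/0.99$. We also have $a(\bar\epsilon)\le2.1\delta$: for $k\ge2$ use $\sqrt{4/0.96}<2.1$, and for $k=1$ use $\Delta\le1/99$. It follows that

$$\Gamma(\epsilon)\le1+2.1\Delta,\qquad\Gamma(\bar\epsilon)\le1+5.4\Delta\le2.1.$$

The product $\Gamma(\epsilon)\Gamma(\bar\epsilon)$ is thus at most $1+10\Delta$, and $4\gamma_1\ge5\epsilon\Delta/2.1$.

If $\Delta>1/5$, then $k\ge3$ and $\Delta\ln(1+1/\Delta)\ge(\ln6)/5$. Moreover,
$$\ln\frac{1-\epsilon}{\epsilon}\ge0.99\ln\frac1\epsilon=0.99\,k\ln(1+1/\Delta).$$
Hence $\Lambda(\epsilon)-1\le\frac{14}3\cdot\frac{5\Delta}{0.99\ln6}\le14\Delta$. □

## IV. A STOCHASTIC SUBGRADIENT SCHEME

### A. The scheme

**Assumption 3.** The set $\mathcal X$ is compact, has diameter at most $D$, and admits a projection oracle $\Pi_{\mathcal X}$. We can sample $\zeta$ and evaluate $f$ and each $c_j$. We can also evaluate measurable subgradients $f'(x)\in\partial f(x)$ and $G_j(x,\zeta)\in\partial_xc_j(x,\zeta)$, with $\|f'(x)\|\le M$ and $\mathbb E\|G_j(x,\zeta)\|^2\le M^2$ on $\mathcal X$.

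Fix $\epsilon<\bar\epsilon<1$, a tolerance $\omega>0$, and a failure probability $\rho\in(0,1)$. The scheme runs in one of two modes.

- *Mode 1* requires $\bar\epsilon<\tau/2$ and $\gamma_1>0$. Set $\gamma=\gamma_1$ and $\lambda=0$.
- *Mode 2* requires symmetric $\zeta$, $\epsilon<1/2$ and $\gamma_2>0$. Set $\gamma=\gamma_2$ and $\lambda=2k+1$.

With $\eta=\gamma/(2k)$, define

$$\phi(v)\triangleq\frac1\eta\int_1^{1+\eta}\Big(\mathbf 1_{\{v>s\}}+\lambda\,(v/s-1)_+\Big)ds.$$

This function is nondecreasing and Lipschitz. It is differentiable except at $1$ and $1+\eta$, with $0\le\phi'\le1/\eta+\lambda\le3k/\gamma$. Set

$$\mu=\frac{\min\{\omega^2,\gamma^4/(9k^2)\}}{M^2},\qquad T=\Big\lceil\frac{2D^2}\mu\Big\rceil\Big\lceil\log_2\frac2\rho\Big\rceil,\qquad B=\Big\lceil\frac{\ln(4JT/\rho)}{2\gamma^2}\Big\rceil.$$

The scheme switches between objective steps and constraint steps, as do the methods of [19], [20] for convex constraints.

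**Algorithm 1.** Start at any $x\in\mathcal X$ and repeat the following $T$ times.

1. Draw $B$ samples of $\zeta$. For each $j$, let $s_j$ be the smallest $s\ge1$ such that at most a fraction $\bar\epsilon-\gamma$ of the samples have $c_j(x,\zeta)>s$.
2. If every $s_j=1$, record $x$ and set $x:=\Pi_{\mathcal X}[x-\omega M^{-2}f'(x)]$.
3. Otherwise take the first $j$ with $s_j>1$, draw a fresh sample $\zeta$, and set
$$q=\phi'\Big(\frac{c_j(x,\zeta)}{s_j}\Big)\frac{G_j(x,\zeta)}{s_j},\qquad x:=\Pi_{\mathcal X}\Big[x-\frac{\gamma^3}{9k^2M^2}\,q\Big].$$

Return a recorded point of least cost, if there is one.

### B. Analysis

Call a batch *accurate* if, for all $j$ and $s$, the empirical frequency of $\{c_j(x,\zeta)>s\}$ is within $\gamma$ of its probability.

**Lemma 5.** Let $y\in\mathcal X_\epsilon$. If the batch is accurate and Step 3 is taken, then, with expectations over the fresh sample,

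$$\mathbb E[q^\top(y-x)]\le-\gamma,\qquad\mathbb E\|q\|^2\le9k^2M^2/\gamma^2.$$

*Proof.* The second bound follows from $\phi'\le3k/\gamma$ and $s_j\ge1$.

For the first, put $c=c_j/s_j$. The function $c(x,\bullet)$ depends only on a $k$-dimensional projection of $\zeta$. Let $g$ be the density of this projection. Log-concavity and Lemma 1(b) give

$$g((1+\eta)z)\le g(z)\big(g(z)/g(0)\big)^\eta\le e^{k\eta}g(z).$$

A change of variables yields $\mathbb P\{c(x,\zeta)\le1+\eta\}\le e^{2k\eta}\,\mathbb P\{c(x,\zeta)\le1\}$. Hence

$$\mathbb P\{1<c(x,\zeta)\le1+\eta\}\le1-e^{-2k\eta}\le\gamma.$$

By homogeneity, $c(x,\zeta)$ has no positive atom. Accuracy and the choice of $s_j>1$ therefore give $\bar\epsilon-2\gamma\le\mathbb P\{c(x,\zeta)>1\}\le\bar\epsilon$.

Thus, for each $s\in[1,1+\eta]$, the function $c/s$ satisfies Assumption 2, has risk in $[\bar\epsilon-3\gamma,\bar\epsilon]$ at $x$, and has risk at most $\epsilon$ at $y$. Put

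$$F_s(x')=\mathbb P\{c(x',\zeta)>s\}+\lambda\,\mathbb E\big(c(x',\zeta)/s-1\big)_+.$$

Theorem 1 in Mode 1, and Theorem 2 in Mode 2, give $F_s(x_t)-F_s(x)\le-t\gamma$. Averaging over $s$,

$$\mathbb E\big[\phi(c(x_t,\zeta))-\phi(c(x,\zeta))\big]\le-t\gamma.$$

Since $\phi$ is nondecreasing, we may replace $c(x_t,\zeta)$ by its lower bound $c(x,\zeta)+tG_j(x,\zeta)^\top(y-x)/s_j$. Divide by $t$ and let $t\downarrow0$. As $\phi$ is Lipschitz and almost surely differentiable at $c(x,\zeta)$, dominated convergence proves the claim. □

**Theorem 3.** Suppose Assumptions 1–3 and the requirements of one of the modes hold. Let $y\in\mathcal X_\epsilon$, for instance a global minimizer of (CCOPT). With probability at least $1-\rho$, Algorithm 1 returns

$$\hat x\in\mathcal X_{\bar\epsilon}\quad\text{with}\quad f(\hat x)\le f(y)+\omega.$$

It uses $T(B+1)$ samples, which up to logarithmic factors is

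$$O\Big(\gamma^{-2}\big(1+M^2D^2(\omega^{-2}+k^2\gamma^{-4})\big)\Big).$$

In particular, suppose $\zeta$ is symmetric, $\epsilon\le1/100$, and $\bar\epsilon=\epsilon(1+15\Delta_k(\epsilon))<1$. Then one of the modes applies with $\gamma\ge\epsilon\Delta_k(\epsilon)/4\ge\epsilon^2/4$.

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality [21], each batch is inaccurate with conditional probability at most $2Je^{-2B\gamma^2}$. So all batches are accurate with probability at least $1-\rho/2$. In that event every recorded point lies in $\mathcal X_{\bar\epsilon}$.

Call an iteration *terminal* if its batch is inaccurate, or if it records a point of cost at most $f(y)+\omega$. This is decided before any fresh sample is drawn. Consider a nonterminal iteration, and recall that projection is nonexpansive.

- In Step 2, the subgradient inequality shows that $\|x-y\|^2$ decreases by at least $\omega^2/M^2$.
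- In Step 3, Lemma 5 shows that it decreases in conditional expectation by at least $\gamma^4/(9k^2M^2)$.

From any iterate, the expected number of consecutive nonterminal iterations is therefore at most $D^2/\mu$. By Markov's inequality, each block of $\lceil2D^2/\mu\rceil$ iterations contains a terminal one with conditional probability at least $1/2$. Hence some iteration is terminal with probability at least $1-\rho/2$. If all batches are accurate, that iteration records a point of the required cost.

The last assertion is Proposition 1. □

## V. LOWER BOUNDS

### A. Sharpness of the local guarantee

**Lemma 6.** Let $\zeta$ be uniform on the unit $\ell_1$-ball of $\mathbb R^k$. Let $\delta\in(0,1)$, $h=1-\delta$, and

$$V_i(t)=\{(1-t)\|\zeta\|_1+t|\zeta_i|/h>1\},\qquad t\in[0,1].$$

Then $\mathbb P(V_i(t))=\delta^kt/(h+\delta t)$. For $i\ne l$, we have $\mathbb P(V_i(t)\cap V_l(t'))\le\delta^{2k}$.

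*Proof.* The case $t=0$ is trivial. The vector $(|\zeta_1|,\dots,|\zeta_k|)$ is uniform on the simplex with vertices $0,e_1,\dots,e_k$. For $t>0$, the event $V_i(t)$ cuts off a simplex at $e_i$. It takes a fraction $\delta$ of each edge $[e_i,e_l]$ and a fraction $\delta t/(h+\delta t)$ of the edge $[e_i,0]$. Multiplying these fractions gives the first claim.

For the second, note that $V_i(t)\subseteq\{|\zeta_i|>h\}$ and $\mathbb P\{|\zeta_i|>h,\ |\zeta_l|>h\}=(1-2h)_+^k\le\delta^{2k}$. □

For symmetric $\zeta$, we have $\Gamma(p)=1+2\Delta_k(p/(1-p))\le1+2\Delta_k(2p)$. The next result shows that $\Gamma-1$ is within a factor two of the best possible in (8), for every $k$.

**Proposition 2.** Let $0<\epsilon\le\bar\epsilon<1/2$ satisfy

$$\epsilon\,(1+\Delta_k(2\epsilon))>\bar\epsilon/(1+\Delta_k(2\bar\epsilon)).$$

There is an instance with one constraint and symmetric $\zeta\in\mathbb R^k$ in which a local minimizer at level $\bar\epsilon$ costs more than $f^*(\epsilon)$.

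*Proof.* Take $\zeta$ as in Lemma 6, $\mathcal X=[0,1]$ and $f(x)=-x$. Choose $h,\bar h$ with $(1-h)^k=2\epsilon$ and $(1-\bar h)^k=2\bar\epsilon$, and put

$$c(x,\zeta)=\max\big\{(1-x)\|\zeta\|_1+x\zeta_1/h,\ \ x\|\zeta\|_1-(1-x)\zeta_1/\bar h\big\}.$$

The two violation events require opposite signs of $\zeta_1$. By Lemma 6,

$$p(x)=\frac{\epsilon x}{h+(1-h)x}+\frac{\bar\epsilon(1-x)}{\bar h+(1-\bar h)(1-x)}.$$

Thus $p(0)=\bar\epsilon$, $p(1)=\epsilon$, and $p'(0)=\epsilon/h-\bar\epsilon\bar h>0$. So $0$ is an isolated point of $\mathcal X_{\bar\epsilon}$, while $f^*(\epsilon)=-1$. □

**Remark 3.** In the setting of Lemma 6, let $c=\max\{\|\zeta\|_1,|\zeta_1|/h\}$. Its risk is $\epsilon=\delta^k$, and $\mathbb E(c-1)_+\ge\epsilon\delta/(k+1)$. On its upper tail of mass $\alpha\ge\epsilon$ we have $c\ge1-\alpha$. Hence $\mathrm{CVaR}_\alpha(c)\le1$ forces $\alpha^2\ge\epsilon\delta/(k+1)$. For $k=2$, the CVaR approximation rejects this point unless $\alpha\ge\epsilon^{3/4}/\sqrt3$, whereas Theorem 3 needs only the level $\epsilon+O(\epsilon^{3/2})$.

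### B. Computational hardness

We use the following result of Brandts and Živný [22, Thm. 14], with $t=1$ and $S$ the set of tuples of weight $N-1$.

**Lemma 7.** Fix $N\ge3$. Given a list of $N$-tuples of Boolean variables, it is NP-hard to distinguish two cases.

- *Yes:* some assignment puts exactly one $1$ in every tuple.
- *No:* every assignment puts either no $1$, or at least $N-1$ of them, in some tuple.

**Theorem 4.** Fix $\epsilon\le1/100$. Consider instances of (CCOPT) satisfying Assumptions 1 and 2, in which $\mathcal X$ is a rational polytope, $J$ is part of the input, and $\zeta$ is symmetric. In each setting below, it is NP-hard to distinguish $\mathcal X_\epsilon\ne\emptyset$ from $\mathcal X_{\bar\epsilon}=\emptyset$.

- (a) The vector $\zeta$ is uniform on the $\ell_1$-ball of $\mathbb R^k$, with fixed $2\le k\le1/\epsilon$, and $\bar\epsilon=\epsilon(1+\Delta_k(\epsilon)/50)$.
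- (b) The vector $\zeta$ is uniform on $[-1,1]^m$, with fixed $m\ge2$, each constraint consists of $m$ linear rows, and $\bar\epsilon=\epsilon(1+\epsilon^{1/(m-1)}/13)$.

In each setting there is also a single constraint for which $\operatorname{conv}\mathcal X_\epsilon\not\subseteq\mathcal X_{\bar\epsilon}$.

*Proof.* Given an instance of Lemma 7, let $\mathcal X$ consist of the vectors with entries $x_v\in[0,1]$ that sum to one on every tuple. In the Yes case, $\mathcal X$ contains a Boolean point.

In the No case, take any $x\in\mathcal X$ and round to $1$ exactly those entries that are at least $1/N$. Every tuple receives a $1$, so some tuple receives at least $N-1$. All entries of that tuple are then at most $2/N$. In particular, for $N=3$, some $x_v$ lies in $[1/3,2/3]$.

We now construct constraints whose risk is $\epsilon$ at Boolean points and strictly above $\bar\epsilon$ at such fractional points.

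*(a)* Let $\delta=\epsilon^{1/k}$, $h=1-\delta$ and $\Delta=\Delta_k(\epsilon)=\delta/h$. For a probability vector $t\in\mathbb R^r$ with $2\le r\le k$, put

$$c(t,\zeta)=\max_{i\le r}\big\{(1-t_i)\|\zeta\|_1+t_i|\zeta_i|/h\big\}.$$

This is a norm in $\zeta$ and is convex in $t$. Its risk is $\epsilon$ at each unit vector. If all $t_i\le\beta$, then Lemma 6 and Bonferroni's lower bound give

$$p(t)\ge\frac\epsilon{h+\delta\beta}-\binom r2\epsilon^2.\tag{9}$$

Suppose $h\ge1/10$. Take $N=3$, and impose one constraint per variable, with $r=2$ and $t=(x_v,1-x_v)$. Since $k\ge2$, we have $\epsilon\le\delta\sqrt\epsilon\le\delta/10$. In the No case, (9) with $\beta=2/3$ shows that some risk is at least

$$\epsilon(1+\delta/3-\epsilon)\ge\epsilon(1+0.23\,h\Delta)>\bar\epsilon.$$

Suppose instead that $h<1/10$. From $\ln(1/\epsilon)\le kh/(1-h)$ we get $h\ge4/k\ge4\epsilon$. Take $r=N=\lfloor1/h\rfloor$, so that $10\le N\le k$ and $N\ge0.9/h$. Impose one constraint per tuple, with $t$ the vector of its entries. In the No case, (9) with $\beta=2/N$ shows that some risk is at least

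$$\frac\epsilon h\Big(\frac1{1+2/0.9}-\frac\epsilon{2h}\Big)\ge0.18\,\frac\epsilon h.$$

This exceeds $\bar\epsilon$, because $1+\Delta/50\le0.12/h$.

*(b)* Let $l=m-1$, write $\zeta=(\zeta_0,\dots,\zeta_l)$, and let $\bar\zeta$ be the average of $\zeta_1,\dots,\zeta_l$. Choose $h=1-\delta$ with $\mathbb P\{\bar\zeta>h\}=\epsilon$. Comparison with a simplex gives

$$\epsilon\le(l\delta/2)^l/l!\le(e\delta/2)^l,$$

so $\delta\ge(2/e)\epsilon^{1/l}$. Also $\delta\ge2\epsilon$: this is an equality for $l=1$, and follows from the previous bound for $l\ge2$.

Take $N=3$. For each variable $t=x_v$, impose the joint constraint

$$\Big(t+\frac{1-t}{1-2\epsilon}\Big)\zeta_0\le1,\qquad(1-t)\zeta_i+t\bar\zeta/h\le1,\quad i=1,\dots,l.$$

Its risk is $\epsilon$ at $t=0$ and at $t=1$. The risk of the first row is concave in $t$, hence at least $(1-t)\epsilon$.

For the other rows, let $t>0$ and put

$$w=1-\max_{i\ge1}\zeta_i,\qquad z_i=1-\zeta_i-w,\qquad\kappa=\frac t{h+\delta t}\in[t,1].$$

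One of these rows is violated exactly when $w<\kappa(\delta-\bar z)$, where $\bar z$ is the average of the $z_i$. Given $z$, the variable $w$ is uniform on $[0,2-\max_iz_i]$. So the probability of this event is at least $\kappa$ times its value at $\kappa=1$, that is, at least $\kappa\epsilon$.

By independence of $\zeta_0$ and the identity $\kappa-t=\kappa\delta(1-t)$, the joint risk is at least

$$\kappa\epsilon+(1-t)\epsilon-\kappa(1-t)\epsilon^2=\epsilon\big(1+\kappa(1-t)(\delta-\epsilon)\big).$$

For $t\in[1/3,2/3]$, this is at least $\epsilon(1+\delta/9)>\bar\epsilon$.

In all three constructions the risks are jointly continuous in the decision and the constants, and the final inequalities are strict on compact sets. We may therefore replace $h$ and $1-2\epsilon$ by slightly larger rationals that do not depend on the instance. This keeps the risk at Boolean points at most $\epsilon$, and the reductions run in polynomial time.

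For the last assertion, take a single one of these constraints and the barycenter of its simplex or interval. □

## VI. CONCLUDING REMARKS

For symmetric log-concave uncertainty of dimension $2\le k\le1/\epsilon$, with $\epsilon\le1/100$, Theorems 3 and 4 determine up to absolute constants the extra risk needed to solve programs with many homogeneous chance constraints globally. It is $\epsilon\Delta_k(\epsilon)$. Exact convexity already fails for two one-sided rows, but the relative loss vanishes whenever the number of rows is $o(\log(1/\epsilon))$. This last conclusion needs only a zero-mean log-concave density.

Three questions remain open. Without symmetry, our upper and lower bounds do not match when $k\gg\log(1/\epsilon)$. In that range, we have also not shown that $\Delta_k$ is sharp when $k$ counts the rows of $A(x)$ and not the dimension of $\zeta$. Finally, the dependence of the sample complexity on $1/\epsilon$ is polynomial but has not been optimized.
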